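# Excess Regret in Robust Meta Reinforcement Learning by Counting Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributionally robust meta-policy is trained for a chosen amount of task distribution shift, and it loses performance when that choice is wrong. Ajay, Gupta, Ghosh, Levine and Agrawal proved a lower bound on this loss for goal-reaching tasks. We give a simpler proof of their bound, with the same constant and for all parameter values. The proof writes regret as a sum over pairs of goals. This one identity determines the optimal policies and reduces the bound to a count of equal terms. No normalizing constant is computed, and neither of the two regrets being compared has to be evaluated.

## 1 Introduction

An agent searching for an unknown goal must divide its effort between goals that were common in training and goals that were rare. Robust training sets this balance through the radius of an uncertainty set. Ajay et al. [1, Proposition 4.1] quantify the cost of training with radius $\epsilon_2$ when the appropriate radius is $\epsilon_1$. This result motivates their algorithm DiAMetR, which trains policies at several radii and selects one at test time.

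Their proof finds the best policy for a fixed task distribution by minimizing an $f$-divergence, and then verifies a saddle point. It finishes by substituting normalizing constants and expanding two regrets over ten displayed lines. After cancellation, a factor $c+1/c-2$ remains. Can this factor be seen without the calculation?

Our observation is that regret splits into one term for each pair of goals, and each term is a multiple of $x+1/x$. The best policy has $x=1$ on every pair. A policy trained at the wrong radius has $x=c$ on the pairs made of one common and one rare goal, and $x=1$ on all others. The bound follows by counting.

The contribution of this paper is the resulting proof. A single identity replaces both the divergence argument and the regret calculation of [1]. It also shows that the robust policies are unique.

## 2 Related Work

The closest work is Ajay et al. [1], and we know of no other proof of their proposition. The statement, the worst-case task distributions and the candidate policies are theirs. So is the short saddle-point check in Step 2 below, which is a standard least-favorable-prior argument. The goal-reaching model comes from Gupta et al. [3] and Lee et al. [4], who show that optimal exploration is proportional to the square root of the goal distribution.

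The square-root rule is also known in random search [5, 6] and in memoryless guessing [2]. In the latter setting, Ashok Kumar et al. [2, Proposition 7] express the logarithmic penalty for a wrong prior as a divergence due to Sundaresan [8]. That formula does not identify the robust policies, and evaluating it brings back the normalizing constants.

Pairing the $(g,h)$ and $(h,g)$ terms of a double sum is the classical device behind Lagrange's identity and the Cauchy–Schwarz inequality [7]. We claim no novelty for the device, only for its use to read off the bound of [1]. The proof below relies on none of the cited results.

## 3 Preliminaries

**Goal-reaching meta-RL.** We use the model of [1, Section 4.3]. A task is an unknown goal $g$ in the finite state space $\mathcal S$ of a deterministic MDP, to be reached at the last step of an episode. A meta-policy repeats an exploratory policy until it finds $g$, and returns to $g$ afterwards.

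As in [1], a meta-policy is identified with the distribution $\pi$ of its final state during exploration. Every distribution on $\mathcal S$ is attainable, and the regret on task $g$ is $1/\pi(g)$. The expected regret under a task distribution $q$ is therefore

$$
\operatorname{Regret}(\pi,q)=\sum_{g}\frac{q(g)}{\pi(g)},
$$

where terms with $q(g)=0$ are omitted and $1/0=\infty$.

**Distributional robustness.** Partition $\mathcal S$ into nonempty blocks $\mathcal S_0$ and $\mathcal S_1=\mathcal S\setminus\mathcal S_0$. For $\beta\in[0,1]$, the training distribution is

$$
p_{\rm train}=(1-\beta)\,\mathrm{Uniform}(\mathcal S_0)+\beta\,\mathrm{Uniform}(\mathcal S_1).
$$

Write $D_{TV}(p,q)=\max_{A\subseteq\mathcal S}|p(A)-q(A)|$. An *$\epsilon$-robust meta-policy* $\pi^\epsilon$ is a minimizer of

$$
\mathcal R(\pi,\epsilon)=\max\{\operatorname{Regret}(\pi,q): D_{TV}(p_{\rm train},q)\le\epsilon\}.
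$$

## 4 Analysis

The result compares two robust meta-policies on a task distribution within distance $\epsilon_1$ of the training distribution.

**Proposition 4.1** (Ajay et al. [1]). *Let $\epsilon_1,\epsilon_2\ge0$, and set*

$$
u=1-\frac{|\mathcal S_0|}{|\mathcal S|},\qquad
\bar\epsilon_i=\min\{\epsilon_i+\beta,\,u\},\qquad
c=\sqrt{\frac{\bar\epsilon_2^{\,-1}-1}{\bar\epsilon_1^{\,-1}-1}}.
$$

*Then some task distribution $q$ with $D_{TV}(p_{\rm train},q)\le\epsilon_1$ satisfies*

$$
\operatorname{Regret}(\pi^{\epsilon_2},q)-\operatorname{Regret}(\pi^{\epsilon_1},q)\ \ge\ \Big(c+\frac1c-2\Big)\sqrt{\bar\epsilon_1(1-\bar\epsilon_1)\,|\mathcal S_0||\mathcal S_1|}. \tag{1}
$$

If some $\bar\epsilon_i$ is zero, then $\beta=0$ and $c$ is undefined. In that case we read the right side as its limit as $\beta\downarrow0$. The proof is in Appendix A.

To see why pairs appear, suppose that the goal is $g$. Before finding it, the agent wastes on average $\pi(h)/\pi(g)$ episodes at each other state $h$. Favoring $g$ over $h$ thus helps when the goal is $g$ and hurts when the goal is $h$. This tradeoff depends only on the ratio $\pi(g)/\pi(h)$, which is why normalizing constants play no role.

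For example, take one common goal and four rare ones, with $\beta=0.1$, $\epsilon_1=0.4$ and $\epsilon_2=0.1$. The policy $\pi^{\epsilon_1}$ visits the common goal twice as often as each rare goal, while $\pi^{\epsilon_2}$ visits it four times as often. Each of the four mixed pairs is off by a factor $c=2$ and adds $1/8$ to the regret. The total of $1/2$ is the right side of (1).

## 5 Discussion

Both factors in the bound of Ajay et al. have a direct meaning. The factor $c+1/c-2$ is the cost, per unit weight, of one wrongly balanced pair of goals. The square root is the total weight of the wrongly balanced pairs. Like the original proposition, the argument concerns exploration that is independent across episodes, and it does not address agents that remember their failed attempts.

## A Proof of Proposition 4.1

**Summary of proof:** We expand regret over pairs of goals, use the expansion to identify the robust policies, and count the pairs on which they disagree.

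*Proof.* Assume first that $\beta\le u$ and $\bar\epsilon_1,\bar\epsilon_2>0$, which is the case worked out in [1]. For $i=1,2$, let

$$
q_i=(1-\bar\epsilon_i)\,\mathrm{Uniform}(\mathcal S_0)+\bar\epsilon_i\,\mathrm{Uniform}(\mathcal S_1),
\qquad \pi_i\propto\sqrt{q_i}.
$$

Note that $D_{TV}(p_{\rm train},q_i)=\bar\epsilon_i-\beta\le\epsilon_i$.

**Step 1: Pair the goals.** A policy that vanishes somewhere has infinite regret under $q_i$. For any other $\pi$, insert $\sum_h\pi(h)=1$ and group the term $(g,h)$ with the term $(h,g)$:

$$
\operatorname{Regret}(\pi,q_i)=\sum_{g,h}q_i(g)\frac{\pi(h)}{\pi(g)}
=1+\sum_{\{g,h\}}\sqrt{q_i(g)q_i(h)}\,\Big(x_{gh}+\frac1{x_{gh}}\Big),
\qquad x_{gh}=\frac{\pi(g)}{\pi(h)}\sqrt{\frac{q_i(h)}{q_i(g)}}. \tag{2}
$$

The last sum runs over unordered pairs of distinct goals, and the $1$ comes from the terms $g=h$. All the $x_{gh}$ equal $1$ exactly when $\pi=\pi_i$. Since $x+1/x>2$ for positive $x\ne1$, the policy $\pi_i$ is the unique minimizer of $\operatorname{Regret}(\cdot,q_i)$.

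**Step 2: Identify the robust policies.** The per-task regret $1/\pi_i$ is constant on each block. If $\bar\epsilon_i=u$, it is constant on all of $\mathcal S$. If $\bar\epsilon_i<u$, it is larger on $\mathcal S_1$, and $q_i(\mathcal S_1)=\beta+\epsilon_i$ is the most mass that a shift of size $\epsilon_i$ allows there. Either way, $q_i$ is a worst case for $\pi_i$. Hence, for every $\pi\ne\pi_i$,

$$
\mathcal R(\pi_i,\epsilon_i)=\operatorname{Regret}(\pi_i,q_i)<\operatorname{Regret}(\pi,q_i)\le\mathcal R(\pi,\epsilon_i),
$$

so $\pi^{\epsilon_i}=\pi_i$.

**Step 3: Count.** In (2), take $i=1$ and change $\pi$ from $\pi_1$ to $\pi_2$. Pairs within a block keep $x_{gh}=1$. Each of the $|\mathcal S_0||\mathcal S_1|$ pairs with $g\in\mathcal S_0$ and $h\in\mathcal S_1$ now has

$$
x_{gh}=\sqrt{\frac{q_2(g)}{q_1(g)}\cdot\frac{q_1(h)}{q_2(h)}}
=\sqrt{\frac{1-\bar\epsilon_2}{1-\bar\epsilon_1}\cdot\frac{\bar\epsilon_1}{\bar\epsilon_2}}=c,
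$$

so its term grows by $(c+1/c-2)\sqrt{\bar\epsilon_1(1-\bar\epsilon_1)/(|\mathcal S_0||\mathcal S_1|)}$. Multiplying by the number of such pairs gives (1), with equality, for $q=q_1$.

**Boundary cases.** Two cases lie outside the calculation in [1], and we include them for completeness.

*Some $\bar\epsilon_i$ is zero.* The uncertainty set for that index is $\{\mathrm{Uniform}(\mathcal S_0)\}$. An optimal policy puts no mass on $\mathcal S_1$, since conditioning on $\mathcal S_0$ would lower its regret. Step 1 applied on $\mathcal S_0$ then gives $\pi^{\epsilon_i}=\mathrm{Uniform}(\mathcal S_0)=\pi_i$. Steps 1 and 2 still apply to an index with $\bar\epsilon_i>0$. Take $q=q_1$. If $\bar\epsilon_2=0<\bar\epsilon_1$, both sides of (1) are infinite. If $\bar\epsilon_1=0$, then for $g\in\mathcal S_0$ and $h\in\mathcal S_1$ the left side is

$$
\frac1{\pi_2(g)}-|\mathcal S_0|=|\mathcal S_1|\frac{\pi_2(h)}{\pi_2(g)}
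=\sqrt{\frac{\bar\epsilon_2}{1-\bar\epsilon_2}|\mathcal S_0||\mathcal S_1|},
$$

which is the limiting value of the right side.

*The case $\beta>u$.* Here $c=1$, so (1) asks only for nonnegative excess regret. Exchanging the names of the blocks replaces $(\beta,u)$ by $(1-\beta,1-u)$ and leaves $p_{\rm train}$ and the robust policies unchanged. Since $1-\beta<1-u$, the cases already proved supply such a $q$. $\qquad\blacksquare$
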